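# Shared Randomness Makes the Conditional-Distribution Rate-Distortion-Perception Tradeoff Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional-distribution perception measure compares the source and its reconstruction given the encoder output. Without shared randomness, the resulting rate-distortion-perception (RDP) function of a memoryless source has a single-letter characterization. Finding a computable characterization with shared randomness has remained open. We show that none exists. For every fixed positive rational rate of shared randomness, no algorithm approximates the RDP function of finitely supported memoryless sources, even under the squared error distortion measure and the squared quadratic Wasserstein perception measure. This holds both at zero and at positive perception loss. It follows that no computable family of converse bounds is tight. In contrast, the marginal-distribution version of the same problem is single-letter at every rate of shared randomness. The proof makes a code simulate a stationary system whose state entropy is paid for with shared randomness, and then encodes subgroup tests in such systems.

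## I. Introduction

The rate-distortion-perception (RDP) framework of Blau and Michaeli [1] adds a realism constraint to lossy source coding. Randomness shared by the encoder and the decoder then becomes a useful resource [2]. Its value is well understood when realism is measured by the marginal distribution of the reconstruction sequence. Single-letter characterizations are known at every rate of shared randomness for zero perception loss [3], [4], and for arbitrary perception loss in the quadratic Wasserstein setting [5].

Generative codecs such as [6] instead match the two distributions conditionally on the encoder output. Salehkalaibar, Chen, Khisti, and Yu [7] found the RDP function for this measure when no randomness is shared. Under squared error and at zero perception loss, they showed that it equals its marginal counterpart. They left the case of shared randomness open, and the recent overview [8, Section 3.3] reports that a computable characterization is still known only in its absence.

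We settle this question in the negative. Undecidability is known in information theory for channels with memory [9] and for network coding and conditional independence [10], [11]. Building on MIP\* = RE [12], Bowen, Chapman, Lubotzky, and Vidick [13], [14] proved that the sofic value of a subgroup test cannot be approximated. That theorem has already been used to show that quantum capacity is uncomputable [15], and it is also our starting point. Uncomputability of network capacities is treated in [16] and the works reviewed there. The present model has one classical memoryless source, one encoder, one decoder, and no side information, so the whole reduction must be carried by the source distribution.

The contributions are the following.

- The RDP function under squared error is uncomputable at every fixed positive rational rate of shared randomness (Theorem 1 and Corollary 1). The gap survives a simultaneous relaxation of all four constraints.
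- No single-letter or finite-letter formula with computable cardinality bounds gives this function, and no computable family of lower bounds converges to it (Corollary 2).
- The proof supplies an entropy test for whether a map between sequences expands Hamming distance (Proposition 4). It also supplies a Euclidean embedding that lets squared error enforce an arbitrary asymmetric transition rule (Proposition 5).

Section II gives the model and two coding results. Section III states the main theorem, Section IV describes the reduction, and Section V concludes. The longer proofs are in the appendices.

*Notation:* Logarithms are to base 2, and $H_b$ is the binary entropy function. We write $[a:b]=\{a,\dots,b\}$, $d$ for Hamming distance, and $d_{\rm TV}$ for total variation distance. Functions of one symbol act on sequences coordinatewise. The length superscript of a sequence is dropped when it is clear.

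## II. Problem Formulation

### A. System Model

The source is i.i.d. with distribution $p_X$ on a finite set $\mathcal X\subset\mathbb R^L$. A seed $K$, uniform on a finite set $\mathcal K$ and independent of $X^n$, is known at both ends. The encoder $p_{M|X^nK}$ produces a word $M$ of a binary prefix code, with length $\ell(M)$. The decoder $p_{\hat X^n|MK}$ produces $\hat X^n\in(\mathbb R^L)^n$.

### B. Rate-Distortion-Perception Function

**Definition 1.** A tuple $(R,R_0,D,P)$ is *achievable* if, for some $n$, a code satisfies
$$
\mathbb E[\ell(M)]\le nR,\qquad \log|\mathcal K|\le nR_0,\qquad \mathbb E\|X^n-\hat X^n\|^2\le nD,
$$
$$
\mathbb E\big[W_2^2\big(p_{X^n|M}(\cdot|M),p_{\hat X^n|M}(\cdot|M)\big)\big]\le nP .
$$
The infimum of such $R$ is denoted by $R_{\rm C}(D,P|R_0)$.

The case $R_0=0$ is the function of [7]. The constraint $P=0$ says that $(M,X^n)$ and $(M,\hat X^n)$ have the same law. We need two coding results. The first is the transport correction used in [3].

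**Proposition 1.** *If $(R,R_0,D,P)$ is achievable, then so is $(R,R_0,(\sqrt D+\sqrt P)^2,0)$.*

*Proof:* Given $M=m$, pass the reconstruction through an optimal coupling from $p_{\hat X^n|M=m}$ to $p_{X^n|M=m}$. Then apply Minkowski's inequality. ∎

**Proposition 2.** *Let $X^k\leftrightarrow U\leftrightarrow Y^k$ be a Markov chain, where $U$ is uniform on a finite set $\mathcal U$ and $X^k,Y^k$ have the same, arbitrary, law on $\mathcal X^k$. Let $\bar p$ be the average one-letter marginal of this law, and let $\bar D=\frac1k\mathbb E\|X^k-Y^k\|^2$. Then $(R,R_0,D,0)$ is achievable for the source $p_X$ whenever*
$$
R>H(\bar p)-\tfrac1kH(X^k|U),\qquad R_0\ge\tfrac1k\log|\mathcal U|,
$$
$$
\sqrt D>\sqrt{\bar D}+2\,{\rm diam}(\mathcal X)\sqrt{d_{\rm TV}(\bar p,p_X)} .
$$

*Proof:* See Appendix A. ∎

## III. Uncomputability of the Tradeoff

**Theorem 1.** *Fix a rational $R_0>0$. There is an algorithm that maps each Turing machine to a finite set $\mathcal X\subset\mathbb Q^L$, a rational $\epsilon>0$, and a finite list of rational triples $(p_X,R,D)$ with $R,D>0$, such that:*

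1. *If the machine halts, then $(R,R_0,D,0)$ is achievable for at least one triple on the list.*
2. *If it does not halt, then $(R+\epsilon,R_0+\epsilon,D+\epsilon,\epsilon)$ is achievable for no triple on the list.*

*Proof:* See Appendix E, which combines the three reductions of Section IV. ∎

**Corollary 1.** *Fix a rational $R_0>0$. No algorithm computes $R_{\rm C}(D,0|R_0)$ to a prescribed accuracy from rational $(\mathcal X,p_X,D)$. The same is true of $R_{\rm C}(D,P|R_0)$ with a rational $P>0$ as a further input. If $R_0$ is also an input, no algorithm is accurate to within any fixed number of bits.*

*Proof:* Let $P\in\{0,\epsilon\}$. The minimum of $R_{\rm C}(D,P|R_0)-R$ over the list is at most $0$ if the machine halts, and at least $\epsilon$ otherwise. Accuracy $\epsilon/3$ would therefore decide halting.

For the last claim, regard $k$ source symbols as one vector. A code for this vector source is a code for the original source. Conversely, $k$ independent copies of a code with $P=0$ form such a code for the vector source. Theorem 1 thus holds with $R,R_0,D,\epsilon$ multiplied by any $k$. ∎

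Call a formula a *finite-letter characterization* if it minimizes a computable continuous function over a probability simplex, subject to finitely many non-strict inequalities between such functions. The simplex and the functions must be computable from the instance. This covers the usual expressions with mutual informations, Markov chains, and cardinality bounds.

**Corollary 2.** *Fix a rational $R_0>0$. No algorithm enumerates, for every rational $(\mathcal X,p_X,D)$, rational numbers whose supremum is $R_{\rm C}(D,0|R_0)$. In particular, this function has no finite-letter characterization.*

*Proof:* Run such an algorithm on all triples in Theorem 1, and stop once each has a lower bound exceeding its $R$. This procedure stops exactly when the machine does not halt, which is impossible.

A finite-letter characterization would supply such an algorithm. Minimize over a grid with the constraints relaxed by their moduli of continuity, and subtract the modulus of the objective. The results are lower bounds, and by compactness they converge to the minimum as the grid is refined. ∎

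**Remark 1.** For the same sources, $R_{\rm C}(D,0|0)$ is Shannon's rate-distortion function at $D/2$ [7, Corollary 1]. The marginal-distribution RDP function at $P=0$ has a single-letter characterization for every $R_0$ [3], [4]. Thus uncomputability requires both the conditioning and the shared randomness.

**Remark 2.** At $P=0$ the choice of divergence is immaterial. Moreover, the achievability proof uses fixed-length codes with reconstructions in $\mathcal X$. Theorem 1 therefore also holds under either restriction, and in particular for the fixed-length model of [8].

## IV. The Reduction

### A. From Subgroup Tests to Games

Let $\mathcal W$ be a finite set of words in the free group on a finite set $\mathcal G$. An *action* assigns a permutation $\sigma(s)$ of $[1:n]$ to each $s\in\mathcal G$, and hence a permutation $\sigma(w)$ to each word. The *pattern* of a point $t$ is $(\mathbf 1\{\sigma(w)t=t\})_{w\in\mathcal W}$.

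**Theorem 2** ([13, Theorems 7.3 and 7.4], [14, Theorem 2.31]; see also [15, Proposition 2]). *From a Turing machine one can compute $\mathcal G$, $\mathcal W$, a set of admissible patterns, and a rational $\alpha\in(0,1]$ with the following property. If the machine halts, then in some finite action every point has an admissible pattern. Otherwise, in every finite action, at least a fraction $\alpha$ of the points have inadmissible patterns.*

The cited tests apply a randomly chosen check to the pattern of a uniform point. We call a pattern admissible if it passes every check of positive probability. We may assume that some pattern is admissible, since otherwise the machine is known not to halt.

**Definition 2.** A *game* has a finite set $\mathcal C$ of colors, the challenge set $\mathcal Q=\{0,1\}^2$, and a finite set $\mathcal A$ of answers. Elements of $\mathcal V=\mathcal C\times\mathcal Q\times\mathcal A$ are *views*. The game specifies a set of accepted views and maps $f_j,g_j:\mathcal V\to\{0,1\}^2$, $j\in[1:J]$.

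A *strategy* of length $n$ is a color sequence in $\mathcal C^n$ together with a map $\mathcal Q^n\to\mathcal A^n$. It assigns a view sequence $v(q)\in\mathcal V^n$ to each $q\in\mathcal Q^n$. Let $Q$ be uniform on $\mathcal Q^n$, let $\delta_0$ be the expected fraction of rejected views in $v(Q)$, and let
$$
\delta_j=\frac1n\max_{e\in\mathcal Q^n}\mathbb E\Big[d\big(g_j(v(Q)),g_j(v(Q\oplus e))\big)-d\big(f_j(v(Q)),f_j(v(Q\oplus e))\big)\Big].
$$
Taking $e=0$ shows that $\delta_j\ge0$. The *defect* of the strategy is $\sum_{j=0}^J\delta_j$.

The strategy is *perfect* if all its views are accepted and there are permutations $\pi_j$ with $g_j(v_{\pi_jt}(q))=f_j(v_t(q))$ for all $j,q,t$.

**Proposition 3.** *From a Turing machine one can compute a game and a rational $\gamma\in(0,1]$ with the following property. If the machine halts, the game has a perfect strategy. Otherwise every strategy has defect at least $\gamma$.*

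*Proof:* See Appendix B. A map that nearly preserves Hamming distance is nearly a permutation of coordinates followed by fixed bit flips. The game forces these permutations to form an action. ∎

### B. From Games to Transition Systems

**Definition 3.** A *transition system* consists of finite sets $\mathcal S$ of states and $\mathcal N$ of noise values, a set $\mathcal T\subseteq\mathcal S\times\mathcal N\times\mathcal S$ of legal transitions, and a function $\psi$ on $\mathcal S$. We require that $(s,\nu)$ determine $\psi(s')$ whenever $(s,\nu,s')\in\mathcal T$.

A *policy* of length $n$ is a discrete random tuple $(W,S,N,S')$ with $S,S'\in\mathcal S^n$ such that:

- $N$ is uniform on $\mathcal N^n$ and independent of $(W,S)$;
- $(W,S')$ has the same law as $(W,S)$.

Its *error* is the expected fraction of $t$ with $(S_t,N_t,S'_t)\notin\mathcal T$, and its *cost* is $\frac1nH(\psi(S)|W)$. It is *$\Gamma$-exact* if its error is zero, $W$ is constant, and $S'$ is a function of a random variable that is uniform on a set of size $2^{n\Gamma}$.

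**Proposition 4.** *From a game and a rational $\gamma\in(0,1]$ one can compute a transition system, a positive integer $\Gamma$, and a rational $\eta>0$ such that:*

1. *A perfect strategy yields a $\Gamma$-exact policy.*
2. *A policy with error at most $\eta$ and cost at most $\Gamma+10$ yields a strategy with defect less than $\gamma$.*

*Proof:* See Appendix C. The policy must commit to lines over a large field before it sees a challenge. The values of $f_j$ and $g_j$ then select where these lines are evaluated. Any expansion of Hamming distance increases the entropy of the evaluations. ∎

### C. From Transition Systems to Squared Error

**Definition 4.** Let $\Psi$ map a finite set $\mathcal Z$ into a Euclidean space. A *configuration* of length $n$ is a discrete random tuple $(W,U,X,Y)$ with $X,Y\in\mathcal Z^n$ such that:

- $W$ is a function of $U$, and $X\leftrightarrow U\leftrightarrow Y$;
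- $(W,X)$ has the same law as $(W,Y)$.

Its *score* is $\frac1n\sum_t\mathbb E\langle\Psi(X_t),\Psi(Y_t)\rangle$.

A code with $P=0$ gives a configuration with $W=M$ and $U=(M,K)$. Since $X$ and $Y$ have the same law, a high score is equivalent to a low squared error.

**Proposition 5.** *From a transition system, a positive integer $\Gamma$, and rationals $\eta,R_0>0$, one can compute an integer $\Lambda\ge R_0$, a finite set $\mathcal Z$, a map $\Psi$ with rational coordinates, and a computable real $h$ such that:*

1. *A $\Gamma$-exact policy of length $k$ yields a configuration of length $k$ with score at least $1-\Lambda^{-4}/2$. In it, $W$ is constant, $U$ is uniform on a set of size $2^{k(\Lambda+\Gamma)}$, and $H(X|U)=kh$.*
2. *A configuration of length $n$ with*
$$
H(X|U)\ge n(h-\Lambda^{-4}),\quad I(Y;U|W)\le n(\Lambda+\Gamma+1),\quad \text{score}\ge1-\Lambda^{-4} \tag{1}
$$
*yields a policy with error at most $\eta$ and cost at most $\Gamma+10$.*

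*Proof:* See Appendix D. The reconstruction carries the present state and noise, while the source carries the next state. Each constraint has one task:

- distortion makes the transitions legal;
- perception makes the state stationary;
- the coding rate keeps the noise fresh;
- the seed rate bounds the cost. ∎

## V. Conclusion

The conditional-distribution RDP function is single-letter without shared randomness, but it is uncomputable at every positive rational rate of shared randomness, already under squared error. The theorem excludes an algorithm or formula valid for all finitely supported sources. It does not exhibit one rational instance whose value is a noncomputable real, and the dimensions it uses grow with the machine. Exact solutions for particular source families are not excluded.

## Appendix A: Proof of Proposition 2

Let $n$ be a multiple of $k$, and let $(K,\bar X,\bar Y)$ consist of $n/k$ independent copies of $(U,X^k,Y^k)$. Let $M$ be independent of these and uniform on $\{0,1\}^{\lfloor nR\rfloor}$. For coordinate permutations $\pi_m$ chosen below, put $X^\circ=\pi_M\bar X$ and $Y^\circ=\pi_M\bar Y$. These have the same law given $M$.

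Let $e_u$ be the law of $\pi\bar X$ given $K=u$, where $\pi$ is an independent uniform permutation. Given $K$, the information density between $\pi$ and $\pi\bar X$ is
$$
\imath=\log p(\bar X|K)+\log|\text{type class of }\bar X|+\log\frac1{p(\text{type of }\bar X\,|\,K)} .
$$
After division by $n$, the first two terms converge in probability to $-\frac1kH(X^k|U)$ and $H(\bar p)$. The third term is nonnegative with mean $O(\log n)$.

The soft covering lemma [17, Section VII] says that $B$ independent random inputs approximate an output law with expected total variation at most $\mathbb P\{\imath>\tau\}+\frac12\sqrt{2^\tau/B}$, for every $\tau$. Hence some choice of the $\pi_m$ gives $\mathbb E\,d_{\rm TV}(p_{X^\circ|K},e_K)\to0$.

Both $e_u$ and $p_X^n$ are exchangeable. Couple them by drawing their types, arranging two sequences of these types to agree in as many positions as possible, and applying one uniform permutation to both. The two types converge in probability to $\bar p$ and $p_X$. We can therefore generate from $(K,X^\circ)$ a sequence $X\sim p_X^n$, independent of $K$, with
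$$
\tfrac1n\mathbb E\|X-X^\circ\|^2\le P_n:={\rm diam}(\mathcal X)^2\,d_{\rm TV}(\bar p,p_X)+o(1).
$$
Since $X\leftrightarrow(M,K)\leftrightarrow Y^\circ$, the kernels $p_{M|XK}$ and $p_{Y^\circ|MK}$ form a code. Its perception loss is at most $P_n$, and its distortion is at most $(\sqrt{\bar D}+\sqrt{P_n})^2$. Apply Proposition 1 with $n$ large. ∎

## Appendix B: Proof of Proposition 3

Take the data of Theorem 2. Enlarge $\mathcal W$ so that it contains the identity $1$ and is closed under deleting the first letter of a reduced word. Admissibility ignores the added words.

*The game.* A challenge is a pair of bits $(x,y)$. An answer consists of bits $x^w$ for $w\in\mathcal W\setminus\{1\}$ and $y^s$ for $s\in\mathcal G$. We set $x^1=x$.

A color consists of an admissible pattern $(p_w)$ and numbers $c_w,c'_w\in[1:3]$ with $c_w\ne c'_w$ whenever $p_w=0$. A view is accepted if $x^w=x$ whenever $p_w=1$. The pairs $f_j\to g_j$ are as follows, with single bits padded by a zero:

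- (a) $x\to x^w$, $\;x^w\to x$, $\;y\to y^s$, and $y^s\to y$;
- (b) $(x^w,y)\to(x^{sw},y^s)$, whenever $s\in\mathcal G$ and $w,sw\in\mathcal W$;
- (c) $x\,\mathbf 1\{c_w=c\}\to x^w\,\mathbf 1\{c'_w=c\}$, for $c\in[1:3]$.

*Halting case.* Let $\sigma$ be an action with only admissible patterns, and give each point its true pattern. Choose $c_w$ to be a proper 3-coloring of the nontrivial cycles of $\sigma(w)$, arbitrary on fixed points. Set
$$
c'_w(\sigma(w)t)=c_w(t),\qquad x^w_{\sigma(w)t}=x_t,\qquad y^s_{\sigma(s)t}=y_t .
$$
This strategy is perfect.

*Non-halting case.* Consider a strategy of length $n$ with defect $\varepsilon$. Constants in $O(\cdot)$ are absolute. We first extract permutations by a noise test, as in dictatorship testing [18].

Fix $w$ and expand $F_t=(-1)^{x^w_t}$ in the Fourier basis of $(x,y)$, indexed by pairs $I,I'\subseteq[1:n]$. Define the probability measure $\mu(I,I')=\frac1n\sum_t\hat F_t(I,I')^2$. If $x$ is flipped on a set $E$ and $y$ on a set $E'$, the expected fraction of changed bits of $x^w$ is
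$$
\mu\{|I\cap E|+|I'\cap E'|\text{ is odd}\}.
$$
By (a), this is within $\varepsilon$ of $|E|/n$. Average over three choices of $(E,E')$.

- With $E=\emptyset$ and $E'$ uniform, we get $\mu\{I'\neq\emptyset\}\le2\varepsilon$.
- With $E'=\emptyset$ and $E$ uniform, we get $\mu\{I=\emptyset\}\le2\varepsilon$.
- With $E'=\emptyset$ and each point in $E$ independently with probability $1/4$, we get $\frac14\mu\{|I|\ge1\}+\frac18\mu\{|I|\ge2\}\le\frac14+\varepsilon$. Hence $\mu\{|I|\ge2\}\le12\varepsilon$.

Let $\varepsilon_t$ be the Fourier weight of $F_t$ outside $\{|I|=1,I'=\emptyset\}$. Then $\sum_t\varepsilon_t\le16\varepsilon n$.

The Friedgut–Kalai–Naor theorem [19] states that a $\pm1$-valued function with weight at most $\varepsilon_t$ above degree one agrees, outside probability $O(\varepsilon_t)$, with a constant or a signed single variable. If $\varepsilon_t$ is below an absolute constant, this must be a variable of $x$. Otherwise any variable of $x$ satisfies the same bound. Thus there is a map $r:[1:n]\to[1:n]$ such that $x^w_t$ equals $x_{r(t)}$ plus a fixed bit, except at $O(\varepsilon n)$ positions in expectation.

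Flipping $x$ outside the image of $r$ changes $O(\varepsilon n)$ bits of $x^w$ in expectation. By (a), the image therefore misses $O(\varepsilon n)$ points. Changing $r$ at that many points and inverting gives a permutation $\sigma_w$. The same argument applies to $y^s$ and gives a permutation $\tau_s$. With $\sigma_1$ the identity, we have
$$
x^w_{\sigma_wt}=x_t\oplus(\text{fixed bit}),\qquad y^s_{\tau_st}=y_t\oplus(\text{fixed bit}), \tag{2}
$$
each outside $O(\varepsilon n)$ positions in expectation.

Now flip $x$ on $E$ and $y$ on $\sigma_wE$. By (b) and (2),
$$
|\sigma_{sw}E\cup\tau_s\sigma_wE|\le|E|+O(\varepsilon n).
$$
For uniform $E$, the left side has mean $\frac n2+\frac14d(\sigma_{sw},\tau_s\sigma_w)$. Hence $d(\sigma_{sw},\tau_s\sigma_w)=O(\varepsilon n)$. Let $\tau$ be the action generated by the $\tau_s$. Induction on word length gives
$$
d(\sigma_w,\tau(w))=O(|\mathcal W|\varepsilon n). \tag{3}
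$$
For a word $w=s^{-1}w'$, the induction step uses $w'=sw$.

It remains to compare fixed points with the declared patterns. Flipping $x$ on $\{t:c_w(t)\neq c\}$ leaves the left side of (c) unchanged. Summing over $c$ and using (2) shows that $c'_w(\sigma_wt)=c_w(t)$ outside $O(\varepsilon n)$ points. So only $O(\varepsilon n)$ points have $p_w(t)=0$ and $\sigma_wt=t$.

If $p_w(t)=1$ and $\sigma_wt\neq t$, the value of $x^w_t$ predicted by (2) is independent of $x_t$ and causes rejection with probability $1/2$. So there are only $O(\varepsilon n)$ such points as well.

By (3), the pattern of $\tau$ equals the declared admissible pattern outside $O(|\mathcal W|^2\varepsilon n)$ points. Theorem 2 gives $\varepsilon\ge\gamma:=\alpha/(C|\mathcal W|^2)$ for an absolute positive integer $C$. ∎

## Appendix C: Proof of Proposition 4

Let $\mathbb F$ be the field with $2^m$ elements, where $m>212J/\gamma$. Identify $\mathbb F$ as a set with $\{0,1\}^2\times\Theta$, where $\Theta=\{0,1\}^{m-2}$. Products of sequences are coordinatewise.

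We begin with two lemmas. The first is an entropy form of the two-line counting argument for planar Kakeya sets [20], proved with a conditionally independent copy as in [21].

**Lemma 1.** *Let $a,b,\lambda$ be random elements of $\mathbb F^n$, and let $z=b-\lambda a$. Then*
$$
H(\lambda,z)\ge2H(\lambda|a,b)+H(a)-n(m+1).
$$

*Proof:* Let $(\hat a,\hat b)$ be a conditionally independent copy of $(a,b)$ given $(\lambda,z)$. Then
$$
H(a,b,\hat a,\hat b,\lambda)=2H(a,b)+2H(\lambda|a,b)-H(\lambda,z).
$$
Let $I=\{t:a_t=\hat a_t\}$. For $t\notin I$ we have $\lambda_t=(b_t-\hat b_t)/(a_t-\hat a_t)$. Revealing $(a,b)$, $I$, $\hat a$, $\hat b$, and $\lambda$ in this order bounds the same entropy by
$$
H(a,b)+n+m(n-\mathbb E|I|)+H(b|a)+m\mathbb E|I| .
$$
Comparing the two expressions proves the lemma. ∎

**Lemma 2.** *Let $a,a',b,b'\in\mathbb F^n$ and $\theta\in\Theta^n$ be random. Suppose that $(a,a')$ is uniform given $G$, and that $\theta$ is uniform given $(G,a,a',b,b')$. Let $u,u',\tilde u,\tilde u'\in(\{0,1\}^2)^n$ and $\theta',\tilde\theta'\in\Theta^n$ be arbitrary further random variables. Put $\lambda=(u,\theta)$, $\lambda'=(u',\theta')$, and*
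$$
O=(\lambda,\ \lambda',\ b-\lambda a,\ a'-\lambda'b'). \tag{4}
$$
*Define $\tilde O$ in the same way from $\tilde\lambda=(\tilde u,\theta)$ and $\tilde\lambda'=(\tilde u',\tilde\theta')$. Then*
$$
H(O|G)+H(\tilde O|G)\ge m\big(4n+\mathbb E\,d(u',\tilde u')-\mathbb E\,d(u,\tilde u)\big)-74n .
$$

*Proof:* Let $G'=(G,u,u',\tilde u,\tilde u')$ and $z=b-\lambda a$. The added conditioning has at most $8n$ bits. Hence $H(a'|G')$ and $H(a|G',a')$ are at least $nm-8n$, and $H(\lambda|G',a',a,b)\ge nm-10n$.

Lemma 1, applied conditionally on $(G',a')$, gives $H(\lambda,z|G',a')\ge2nm-29n$. Therefore $H(\lambda,z,a'|G')\ge3nm-37n$. It follows that any selection of these $3n$ field symbols that is determined by $G'$ has conditional entropy at least $m$ times its expected size, minus $37n$.

The pair $(O,\tilde O)$ determines $\lambda$ and $z$. It also determines $a'_t$ whenever $u'_t\ne\tilde u'_t$, because then $\lambda'_t\neq\tilde\lambda'_t$. Thus
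$$
H(O,\tilde O|G')\ge m\big(2n+\mathbb E\,d(u',\tilde u')\big)-37n .
$$
Given $G'$, each of $O$ and $\tilde O$ determines $\lambda$ and all $z_t$ with $u_t=\tilde u_t$. Thus
$$
I(O;\tilde O|G')\ge m\big(2n-\mathbb E\,d(u,\tilde u)\big)-37n .
$$
Add these inequalities and remove the extra conditioning. ∎

*The system.* A noise value consists of a challenge $q$ and, for each $j\in[1:J]$, a triple $(a_j,a'_j,\theta_j)\in\mathbb F^2\times\Theta$. A state consists of:

- an input register holding a color and $(a_j,a'_j,b_j,b'_j)\in\mathbb F^4$ for each $j$;
- a register holding a view;
- for each $j$, a queue of $2j$ cells, each holding a record $(a,a',b,b',\lambda,\lambda')\in\mathbb F^6$, and an output cell holding an element of $\mathbb F^4$.

A transition is legal if all of the following hold.

1. The new input register takes its $a_j,a'_j$ from the noise. Its other entries are arbitrary.
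2. The new view $v$ is accepted, has the color of the old input register, and has challenge $q$.
3. The first cell of queue $j$ receives the old input entries $(a_j,a'_j,b_j,b'_j)$, together with $\lambda=(f_j(v),\theta_j)$ and $\lambda'=(g_j(v),\theta')$ for an arbitrary $\theta'$.
4. Each queue shifts by one cell, and its output cell receives (4) evaluated on the old last record.

The function $\psi$ retains all entries $a,a'$ in the input register and the queues, the $\Theta$-part of every $\lambda$ in the queues, and all output cells. It has the property required in Definition 3.

Consider a run $S_0,N_0,S_1,N_1,\dots$. *Batch $i$* uses the entries $a_j,a'_j$ of $N_i$ and the entries $q,\theta_j$ of $N_{i+1}$. At time $r=2J+2$, output cell $j$ of a legal run holds batch $i_j=2J-2j$.

Let $\Phi$ collect, for each $j$, the noise entries $a_j,a'_j$ of batches $i_j+1,\dots,r-1$ and $\theta_j$ of batches $i_j+1,\dots,r-2$. In a legal run, $\psi(S_r)$ consists of $\Phi$ and the output cells. The number of bits per coordinate in $\Phi$ is
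$$
\Gamma_0=2Jm+J(J+1)(3m-2).
$$
Set $\Gamma=\Gamma_0+2Jm+2J+2$. Choose a rational $\eta>0$ with $\eta\le\gamma/2$ and $r\eta\log|\mathcal S|\le1$.

*Part 1.* Drive the system with a two-sided i.i.d. uniform noise sequence. Use the colors and answers of the perfect strategy, and in every batch choose
$$
b_{j,t}=a'_{j,\pi_jt},\qquad b'_{j,\pi_jt}=a_{j,t},\qquad\theta'_{j,\pi_jt}=\theta_{j,t}.
$$
The state is a fixed function of finitely many previous noise values. So $(S_{r-1},N_{r-1},S_r)$ is an error-free policy with constant $W$.

In queue $j$ we have $\lambda'_{\pi_jt}=\lambda_t$, and therefore
$$
(a'-\lambda'b')_{\pi_jt}=(b-\lambda a)_t=:z_{j,t}.
$$
Thus $S_r$ is a function of $\Phi$, the challenges of batches $0,\dots,2J$, and the pairs $(\theta_j,z_j)$ of the batches $i_j$. These variables are jointly uniform, because $z_j$ has as a summand a permutation of a sequence $a'_j$ that occurs nowhere else among them. They contain $\Gamma_0+2(2J+1)+J(2m-2)=\Gamma$ bits per coordinate.

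*Part 2.* Write $S'=F(W,S,N,\Omega)$ with an independent randomizer $\Omega$. Draw $(W,S_0)$ with the law of $(W,S)$, and set
$$
S_{i+1}=F(W,S_i,N_i,\Omega_i),
$$
using fresh independent copies $N_i,\Omega_i$. Every $(W,S_i,N_i,S_{i+1})$ has the law of the policy.

For batch $i$, let $\omega_i$ consist of $W$, $S_{i+1}$, $\Omega_{i+1}$, and all of $N_{i+1}$ except its challenge. It determines a strategy. The colors are read from $S_{i+1}$, and the answers are read from $S_{i+2}$ as a function of the challenge. The law of $\omega_i$ does not depend on $i$. Writing $\delta_j$ for the terms in the defect of this random strategy, we have $\mathbb E\delta_0\le\eta$.

Define $O_j$ by (4) for batch $i=i_j$, with the following entries:

- $a,a',\theta$ are the $j$th noise entries of the batch;
- $b,b'$ are the $j$th input entries of $S_{i+1}$;
- $u=f_j(v)$ and $u'=g_j(v)$, where $v$ is the view sequence of the strategy;
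- $\theta'$ is read from the first cell of queue $j$ in $S_{i+2}$.

At each coordinate where all $r$ transitions are legal, $\psi(S_r)$ equals $(\Phi,O_1,\dots,O_J)$. Fano's inequality and the cost bound give
$$
H(\Phi,O_1,\dots,O_J|W)\le n(\Gamma+10)+n(1+r\eta\log|\mathcal S|)\le n(\Gamma+12).
$$
Put $G_j=(W,\Phi,O_{j+1},\dots,O_J)$. Since $H(\Phi|W)=n\Gamma_0$,
$$
\sum_{j=1}^JH(O_j|G_j)\le n(2Jm+2J+14). \tag{5}
$$

Fix $j$ and let $i=i_j$. Consecutive batch numbers $i_j$ differ by two, so $O_{j+1},\dots,O_J$ depend only on $(W,S_0)$ and on $(N_l,\Omega_l)$ with $l<i$. Also, $\Phi$ contains no challenge and none of the entries $a_j,a'_j,\theta_j$ of batch $i$. The hypotheses of Lemma 2 therefore hold with $G=G_j$.

Let $e(\omega_i)$ attain the maximum defining $\delta_j$. Form $\tilde O_j$ by replacing the challenge $Q$ of batch $i$ with $Q\oplus e(\omega_i)$, while keeping all other independent variables fixed. This leaves $G_j,a,a',b,b',\theta$ unchanged. Since $Q$ is uniform and independent of the other variables, $(G_j,\tilde O_j)$ has the law of $(G_j,O_j)$. Lemma 2 gives
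$$
2H(O_j|G_j)\ge nm(4+\mathbb E\delta_j)-74n .
$$
Together with (5), this yields $m\sum_{j\ge1}\mathbb E\delta_j\le78J+28\le106J$. The expected defect is at most $\eta+106J/m<\gamma$, so some strategy has defect less than $\gamma$. ∎

## Appendix D: Proof of Proposition 5

Let $\Lambda$ be a large power of $256$, let $A=\Lambda^{3/8}$, and let $\mathcal I=[1:2^\Lambda]$ be a set of addresses. Constants in $O(\cdot)$ are computable from $|\mathcal S|$, $|\mathcal N|$, and $\Gamma$. Consequently, a sufficiently large $\Lambda$ can be computed.

*The embedding.* A symbol $z=(s,\nu,\tau,\xi)\in\mathcal Z$ consists of a state, a noise value, a pointer table $\tau:\mathcal S\to\mathcal I$, and a sign table $\xi:\mathcal I\to\{\pm1\}$. Put
$$
h=\log|\mathcal N|+|\mathcal S|\Lambda+2^\Lambda-1 .
$$
The coordinate of $\Psi(z)$ indexed by $(\sigma,\tilde s,\tilde\nu,i)\in\mathcal S\times\mathcal S\times\mathcal N\times\mathcal I$ is
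$$
A\,\mathbf 1\{(\tilde s,\tilde\nu)=(s,\nu),\ i=\tau(\sigma)\}+A^{-1}\xi(i)\,\mathbf 1\{\sigma=s,\ (\tilde s,\tilde\nu,s)\in\mathcal T,\ i\ne\tau(s)\}.
$$
Let $\deg(s)$ be the number of legal transitions ending in $s$. Then $\langle\Psi(z'),\Psi(z)\rangle=E_1+E_2+E_3+E_4$, where
$$
\begin{aligned}
E_1&=\xi'(\tau(s'))\,\mathbf 1\{(s,\nu,s')\in\mathcal T,\ \tau(s')\neq\tau'(s')\},\\
E_2&=\xi(\tau'(s))\,\mathbf 1\{(s',\nu',s)\in\mathcal T,\ \tau(s)\neq\tau'(s)\},\\
E_3&=A^2\,\mathbf 1\{(s,\nu)=(s',\nu')\}\sum_\sigma\mathbf 1\{\tau(\sigma)=\tau'(\sigma)\},\\
E_4&=A^{-2}\deg(s)\,\mathbf 1\{s=s'\}\sum_{i\notin\{\tau(s),\tau'(s)\}}\xi(i)\xi'(i).
\end{aligned}
$$
The term $E_1$ rewards legal transitions. We will show that the other three are too expensive to exploit. Throughout, write $X=(S',N',T',\Xi')$ and $Y=(S,N,T,\Xi)$.

### A. Proof of Part 1

Take the exact policy, with $S'$ a function of the uniform variable $U_0$. Let $I_1,\dots,I_k$ be fresh uniform addresses, and put $U=(U_0,I^k)$. Using independent randomness, draw:

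- $N'$ and $T'$ uniformly;
- $\Xi'_t$ uniformly subject to $\Xi'_t(I_t)=1$;
- $T_t$ uniformly subject to $T_t(S'_t)=I_t$;
- $\Xi$ as an independent copy of $\Xi'$.

Then $X\leftrightarrow U\leftrightarrow Y$ and $H(X|U)=kh$. Each of $X$ and $Y$ has four independent components, and corresponding components have the same law. Finally, $\mathbb EE_1=1-2^{-\Lambda}$. The other three terms have nonnegative means, because every sign has a nonnegative conditional mean given the other factors in its summand. So the score is at least $1-\Lambda^{-4}/2$.

### B. A Single-Letter Estimate

In this subsection, $X$ and $Y$ are independent single symbols. Define
$$
\alpha_1=\sum_\sigma\big(\Lambda-H(T'(\sigma))\big),\qquad\alpha_2=2^\Lambda-H(\Xi'|S'),\qquad\chi=H(S'),
$$
and define $\beta_1,\beta_2$ like $\alpha_1,\alpha_2$, using $Y$. Let
$$
\mu=\mathbb P\{(S,N,S')\notin\mathcal T\ \text{ or }\ \Xi'(T(S'))=-1\}.
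$$
Put $p_\sigma=\mathbb P\{S'=\sigma\}$ and $b_\sigma(i)=\mathbb E[\Xi'(i)|S'=\sigma]$, with $b_\sigma=0$ if $p_\sigma=0$. Let $i_\sigma$ maximize $b_\sigma$, and set
$$
\zeta=\sum_\sigma p_\sigma\sum_{i\neq i_\sigma}b_\sigma(i)^2 .
$$

**Lemma 3.** *These quantities satisfy*
$$
\alpha_2\ge1+\zeta/2-O(\mu\log\Lambda+\Lambda^{-4}), \tag{6}
$$
$$
\beta_1\ge\Lambda+\Lambda\chi/4-4-2\alpha_2-O\big(\mu\Lambda\log\Lambda+\Lambda^{-3}(1+\alpha_2)\big), \tag{7}
$$
$$
\mathbb E\langle\Psi(X),\Psi(Y)\rangle\le1-\mu+O\big(\Lambda^{-1/4}(\mu+\zeta+\alpha_1+\beta_2/\Lambda)+\Lambda^{-4}\big). \tag{8}
$$

*Proof:* We use the bound $1-H_b(\frac{1-b}2)\ge b^2/2$ and, for $x\in[0,1]$,
$$
H_b(x)\le4x\log\Lambda+2\Lambda^{-4},\qquad x\log\tfrac1x\le\min\{2(1-x),\ 4x\log\Lambda+\Lambda^{-4}\}. \tag{9}
$$
Call $\mathcal B\subseteq\mathcal I$ *small* if $|\mathcal B|\le2^{\Lambda/4}$. If a random address $V$ lies in $\mathcal B$ with probability $r$, then $H(V)\le H_b(r)+r\log|\mathcal B|+(1-r)\Lambda$. For small $\mathcal B$, this gives
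$$
\Lambda-H(V)\ge\max\big\{r\Lambda-1-\log(1+|\mathcal B|),\ \ r\Lambda/2-2\Lambda^{-4}\big\}. \tag{10}
$$
Also, since $X$ and $Y$ are independent,
$$
\sum_\sigma p_\sigma\,\mathbb E\big[1-b_\sigma(T(\sigma))\big]\le2\mu. \tag{11}
$$

*Proof of (6).* By subadditivity,
$$
\alpha_2\ge\sum_\sigma p_\sigma\sum_i\Big[1-H_b\Big(\frac{1-b_\sigma(i)}2\Big)\Big].
$$
The terms with $i\neq i_\sigma$ contribute at least $\zeta/2$. For the others, apply (9) and the consequence $\sum_\sigma p_\sigma(1-b_\sigma(i_\sigma))\le2\mu$ of (11).

*Proof of (7).* The sets $\mathcal B_\sigma=\{i:b_\sigma(i)\ge1/2\}$ satisfy $\sum_\sigma p_\sigma|\mathcal B_\sigma|\le8\alpha_2$. Replace each one that is not small by the empty set, and put $r_\sigma=\mathbb P\{T(\sigma)\in\mathcal B_\sigma\}$. By (11) and Markov's inequality,
$$
\mu':=\sum_\sigma p_\sigma(1-r_\sigma)\le4\mu+8\alpha_22^{-\Lambda/4}.
$$
Weight the two bounds in (10) by $p_\sigma$ and $1-p_\sigma$, and sum over $\sigma$. By concavity of the logarithm,
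$$
\beta_1\ge\Lambda(1-\mu')-1-\log(1+8\alpha_2)+\frac\Lambda2\sum_\sigma(1-p_\sigma)r_\sigma-O(\Lambda^{-4}).
$$
Similarly, weighting the two bounds on $p_\sigma\log(1/p_\sigma)$ in (9) by $r_\sigma$ and $1-r_\sigma$ gives
$$
\chi\le2\sum_\sigma(1-p_\sigma)r_\sigma+4\mu'\log\Lambda+O(\Lambda^{-4}).
$$
Combine these with $\log(1+8\alpha_2)\le3+2\alpha_2$.

*Proof of (8).* The definition of $\mu$ gives $\mathbb EE_1\le1-\mu$.

By (10), each $T'(\sigma)$ falls in any fixed small set with probability at most $\pi:=2\alpha_1/\Lambda+4\Lambda^{-5}$. By independence, $\mathbb P\{T'(\sigma)=T(\sigma)\}\le\pi$. Thus $\mathbb EE_3\le A^2|\mathcal S|\pi$.

Let $B_\sigma(i)=\mathbb E[\Xi(i)\mathbf 1\{S=\sigma\}]$, so that $\sum_{\sigma,i}B_\sigma(i)^2\le2\beta_2$. Outside its $2^{\Lambda/4}$ largest entries, $|B_\sigma|$ is at most $(1+\beta_2)2^{-\Lambda/8}$. Therefore
$$
\Upsilon:=\sum_\sigma\mathbb E|B_\sigma(T'(\sigma))|\le|\mathcal S|\big(\pi+(1+\beta_2)2^{-\Lambda/8}\big).
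$$
Dropping the condition $\tau(s)\neq\tau'(s)$ changes $\mathbb EE_2$ by at most $|\mathcal S|\pi$. Hence $\mathbb EE_2\le\Upsilon+|\mathcal S|\pi$.

Finally, $\mathbb EE_4=A^{-2}\sum_{\sigma,i}\deg(\sigma)c'_\sigma(i)c_\sigma(i)$, where
$$
c'_\sigma(i)=\mathbb E\big[\Xi'(i)\mathbf 1\{S'=\sigma,\ T'(\sigma)\neq i\}\big]
$$
and $c_\sigma(i)$ is defined likewise from $Y$. We have
$$
|c'_\sigma(i)|\le\min\big\{p_\sigma,\ p_\sigma|b_\sigma(i)|+\mathbb P\{T'(\sigma)=i\}\big\},
$$
$$
|c_\sigma(i)|\le\min\big\{\mathbb P\{T(\sigma)\neq i\},\ |B_\sigma(i)|+\mathbb P\{T(\sigma)=i\}\big\}.
$$
Let $\omega=\sum_\sigma p_\sigma\mathbb P\{T(\sigma)\ne i_\sigma\}$. The inequality $1\le2(1-b)+b^2$ and (11) give $\omega\le4\mu+\zeta$.

In $\sum_{\sigma,i}|c'_\sigma(i)c_\sigma(i)|$, the terms with $i=i_\sigma$ contribute at most $\omega$. By Cauchy–Schwarz, the remaining terms contribute at most
$$
\omega+\Upsilon+\sqrt{2\zeta\beta_2}\le\omega+\Upsilon+\sqrt\Lambda\,(\zeta+\beta_2/\Lambda).
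$$
Adding the four estimates and substituting $A^2=\Lambda^{3/4}$ proves (8). ∎

### C. Proof of Part 2

Given $U=u$, the symbols $X_t$ and $Y_t$ are independent. Apply Lemma 3 to them and average over $u$ and $t$. Inequalities (6)–(8) are linear in the quantities involved, so they hold for the averages, which we denote by the same letters. Put
$$
\kappa=\log|\mathcal N|-\tfrac1nH(N'|S',U),\qquad\iota=\tfrac1nI(S,N;U|W).
$$

The first condition in (1) and subadditivity give
$$
\kappa+\alpha_1+\alpha_2\le1+\chi+\Lambda^{-4}. \tag{12}
$$
In particular, $\alpha_2=O(1)$. By (6),
$$
\kappa+\alpha_1+\zeta/2\le\chi+O(\mu\log\Lambda+\Lambda^{-4}). \tag{13}
$$

Since $(W,X)$ and $(W,Y)$ have the same law,
$$
\begin{aligned}
H(T,\Xi|S,N,W)&=H(T',\Xi'|S',N',W)\\
&\ge H(X|U)-H(S',N'|U)\\
&\ge n\big(|\mathcal S|\Lambda+2^\Lambda-1-\Lambda^{-4}-\chi\big).
\end{aligned}
$$
On the other hand, $H(T,\Xi|S,N,U)\le n(|\mathcal S|\Lambda+2^\Lambda-\beta_1-\beta_2)$. The second condition in (1) and the chain rule now yield
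$$
\Lambda+\Gamma+1\ge\iota+\beta_1+\beta_2-1-\Lambda^{-4}-\chi .
$$
Substituting (7) and using (12),
$$
\iota+\beta_2+(\Lambda/4-3)\chi\le\Gamma+8+O(\mu\Lambda\log\Lambda+\Lambda^{-3}). \tag{14}
$$

By (13) and (14), each of $\chi$, $\beta_2/\Lambda$, $\kappa$, $\alpha_1$, and $\zeta$ is $O(\Lambda^{-1}+\mu\log\Lambda)$. The score condition and (8) then give
$$
\mu\le O\big(\Lambda^{-5/4}+\mu\Lambda^{-1/4}\log\Lambda\big).
$$
For large $\Lambda$ we conclude that
$$
\mu=O(\Lambda^{-5/4}),\qquad\kappa=O(\Lambda^{-1}),\qquad\iota\le\Gamma+9 .
$$
By data processing and Fano's inequality, again for large $\Lambda$,
$$
\begin{aligned}
H(\psi(S')|W)&\le I(S,N;S'|W)+H(\psi(S')|S,N)\\
&\le n\big(\iota+H_b(\mu)+\mu\log|\mathcal S|\big)\le n(\Gamma+10).
\end{aligned}
$$

It remains to make the noise exactly uniform. Equality of laws gives
$$
H(N|S,W)=H(N'|S',W)\ge n(\log|\mathcal N|-\kappa).
$$
Marton's inequality [22] couples a law on $\mathcal N^n$ with a product law at expected Hamming distance at most $\sqrt{n\mathsf D}$, where $\mathsf D$ is the relative entropy of the first with respect to the second. Apply it given $(W,S)$ and use Jensen's inequality. This gives a uniform $N^*$, independent of $(W,S)$, with $\mathbb E\,d(N,N^*)\le n\sqrt\kappa$.

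Then $(W,S,N^*,S')$ is a policy with cost at most $\Gamma+10$. Its error is at most $\mu+\sqrt\kappa$, which is at most $\eta$ for large $\Lambda$. ∎

## Appendix E: Proof of Theorem 1

Apply Propositions 3, 4, and 5 in turn, and put $\rho=R_0/(\Lambda+\Gamma)\in(0,1)$. We lower the seed rate to $R_0$ by diluting the source with a blank symbol $\perp$.

*The instances.* Let $b$ be a large integer such that $\rho b$ is an integer, and let $\delta=1/b$. Constants in $O(\cdot)$ are now computable from $\mathcal Z$, $\Psi$, and $\rho$, and do not depend on $b$.

Choose distinct rationals $e(z)\in[0,\delta]$. Identify $z\in\mathcal Z$ with the point $(\Psi(z),e(z),0)$ and $\perp$ with $(0,0,b)$. These points form $\mathcal X$. Set $\Psi(\perp)=0$. For a distribution $q$ on $\mathcal Z$, define
$$
p_q=\rho q+(1-\rho)\mathbf 1_\perp,\qquad D_q=2\rho\big(\mathbb E_q\|\Psi\|^2-1+\Lambda^{-4}/2\big)+2\delta .
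$$
Since $\|\Psi(z)\|\ge1$, we have $D_q\ge2\delta$. By effective uniform continuity, we can compute a finite set of rational distributions $q$ such that, for every distribution $\bar q$ on $\mathcal Z$, some member satisfies
$$
H(p_{\bar q})<H(p_q)+\delta,\qquad\sqrt{D_q}>\sqrt{D_{\bar q}-\delta}+2\,{\rm diam}(\mathcal X)\sqrt{d_{\rm TV}(\bar q,q)} . \tag{15}
$$
For each member, choose a rational $R_q$ with
$$
\delta\le R_q-H(p_q)+\rho h\le2\delta .
$$
The list consists of the triples $(p_q,R_q,D_q)$ with $R_q>0$. Choose a positive rational $\epsilon\le\min\{\delta,\rho\}$ such that $(\sqrt{D_q+\epsilon}+\sqrt\epsilon)^2\le D_q+\delta$ for all of them.

*Achievability.* Suppose the machine halts. Take the configuration in part 1 of Proposition 5, and let $\bar q$ be its average marginal. Concatenate independent copies so that its length $k$ makes $k/\rho$ an integer. Then pad $X$ and $Y$ with blanks to length $k/\rho$.

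Per symbol, the padded configuration has seed rate $R_0$ and conditional entropy $\rho h$. Its average marginal is $p_{\bar q}$, and its distortion is at most
$$
2\rho\big(\mathbb E_{\bar q}\|\Psi\|^2-1+\Lambda^{-4}/2\big)+\delta^2\le D_{\bar q}-\delta .
$$
Choose $q$ as in (15). Then $R_q>H(p_{\bar q})-\rho h\ge0$, so its triple is on the list. Proposition 2 shows that $(R_q,R_0,D_q,0)$ is achievable for $p_q$.

*Converse.* Suppose $(R_q+\epsilon,R_0+\epsilon,D_q+\epsilon,\epsilon)$ is achievable for a listed $p_q$. By Proposition 1 there is a code with zero perception loss and distortion at most $D_q+\delta$. Call its reconstruction $Y$. By repeating the code, we may assume that $b$ divides $n$.

With $W=M$ and $U=(M,K)$, we have
$$
H(X|U)\ge nH(p_q)-H(M)\ge n(\rho h-3\delta), \tag{16}
$$
$$
I(Y;U|W)\le\log|\mathcal K|\le\rho n(\Lambda+\Gamma+1). \tag{17}
$$
Since $X$ and $Y$ both have law $p_q^n$, the distortion bound implies
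$$
\frac1n\sum_t\mathbb E\langle\Psi(X_t),\Psi(Y_t)\rangle\ge\rho(1-\Lambda^{-4}/2)-2\delta . \tag{18}
$$
A position where exactly one of $X_t,Y_t$ is blank costs at least $b^2$. The expected fraction of such positions is therefore $O(\delta^2)$.

Split a sequence into blocks of length $b$. From each block keep the first $\rho b$ nonblank symbols, padding with a fixed element of $\mathcal Z$ if there are too few. Apply this map to $X$ and to $Y$, obtaining $X^*$ and $Y^*$. Then $(W,U,X^*,Y^*)$ is a configuration of length $\rho n$. By (17) and data processing, it satisfies the second condition in (1).

The number of nonblank symbols in a block is binomial with mean $\rho b$. Hence the expected number of symbols discarded or padded is $O(n\sqrt\delta)$. The expected fraction of blocks in which the blank patterns of $X$ and $Y$ differ is $O(b\delta^2)=O(\delta)$. In all other blocks, the retained symbols stay aligned. By (18), the score is at least $1-\Lambda^{-4}/2-O(\sqrt\delta)$.

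The sequence $X$ is determined by $X^*$, its blank pattern, and its discarded symbols. Since $X\leftrightarrow U\leftrightarrow Y$, the entropy of the blank pattern given $U$ is at most its entropy given $Y$. By Fano's inequality, this is $O(n\delta)$. So (16) gives
$$
H(X^*|U)\ge\rho n\big(h-O(\sqrt\delta)\big).
$$

Choose $b$ at the outset so that both $O(\sqrt\delta)$ terms are at most $\Lambda^{-4}/2$. Then (1) holds. Propositions 5 and 4 produce a strategy with defect less than $\gamma$, and Proposition 3 shows that the machine halts. ∎

## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. ICML*, 2019.

[2] L. Theis and A. B. Wagner, "A coding theorem for the rate-distortion-perception function," in *ICLR Neural Compression Workshop*, 2021.

[3] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

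[4] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147.

[5] X. Qu, J. Chen, L. Yu, and X. Xu, "Rate-distortion-perception theory for the quadratic Wasserstein space," *IEEE Trans. Inf. Theory*, vol. 71, no. 11, 2025.

[6] F. Mentzer, G. Toderici, M. Tschannen, and E. Agustsson, "High-fidelity generative image compression," in *Proc. NeurIPS*, 2020.

[7] S. Salehkalaibar, J. Chen, A. Khisti, and W. Yu, "Rate-distortion-perception tradeoff based on the conditional-distribution perception measure," *IEEE Trans. Inf. Theory*, vol. 70, no. 12, 2024.

[8] J. Chen and A. Khisti, "An overview of rate-distortion-perception theory," arXiv:2609.15580.

[9] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[10] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, no. 6, 2023.

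[11] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[13] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[14] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[15] "The uncomputability of quantum capacity," arXiv:2612.19998.

[16] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[17] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[18] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, "Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?" *SIAM J. Comput.*, vol. 37, no. 1, 2007.

[19] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, no. 3, 2002.

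[20] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, no. 1, 1977.

[21] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[22] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.
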